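\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\cl}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Barcodes of Hopf transients]{Analytic Classification of Hopf Bifurcations via Persistent Homology: A Rigidity Theorem for Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Topological detectors of Hopf bifurcations discard transients. We ask what the barcode of a transient contains. For a slowly winding spiral, we show that the one-dimensional Vietoris--Rips persistence module is isomorphic, at every scale, to the reduced sublevel-set persistence of the gap between consecutive turns. Near a Hopf point, a generic delay reconstruction therefore has one bar for each half-turn. For planar analytic systems, the birth values of these bars are rigid. Those of one transient at the Hopf point determine the vector field up to analytic orbital equivalence. Those of one transient at each of a sequence of stable parameter values approaching the Hopf point determine the whole unfolding, including the limit cycles on the unobserved side. Neither the observable nor the delay needs to be known. In any phase-space dimension, we also show that at a weak focus of order $k$, after $n$ turns are discarded, the ratio of total to maximum persistence is asymptotic to $4kn$.
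\end{abstract}

\maketitle

\section{Introduction}

A Hopf bifurcation changes the shape of an attractor. In the supercritical case a point becomes a closed curve, and persistent homology of a delay reconstruction can register the change from a scalar time series. Close to the critical parameter, however, convergence is slow, and an observer mostly records a long spiral.

Persistence-based methods have concentrated on the closed curve. Perea and Harer \cite{PH} analyzed sliding windows of periodic signals, and Tymochko, Munch and Khasawneh \cite{TMK} detected Hopf bifurcations with zigzag persistence. Barrios, Ech\'avez and \'Alvarez \cite{BEA} bound the maximum Vietoris--Rips $H_1$ persistence on the two sides of the bifurcation and use it to locate the critical parameter. In their theory the transient is an error term. They observe residual bars on the equilibrium side and suppress them by integrating for longer. Our question comes from this step: \emph{what is the barcode of the discarded transient, and how much of the bifurcation does it determine?}

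Other geometric quantities attached to a single orbit are known to carry local invariants. \v{Z}ubrini\'c and \v{Z}upanovi\'c \cite{ZZ} showed that a spiral at a weak focus of order $k$ has box dimension $4k/(2k+1)$. For parabolic germs in one complex variable, Resman \cite{Res} recovered the formal class from $\varepsilon$-neighborhoods of an orbit, and Klime\v{s}, Marde\v{s}i\'c, Radunovi\'c and Resman \cite{KMRR} recovered the analytic invariants from the differences of consecutive orbit points. Multiplicities in unfoldings are treated in \cite{HMRZ}. Myers and Khasawneh \cite{MK} estimated damping from the sublevel-set persistence of a scalar signal. On the Vietoris--Rips side, Gori\v{c}an and Virk \cite{GV} related $H_1$ births to local minima of the distance function, and Hien \cite{Hien} studied maps from the sublevel-set homology of a distance matrix to Rips homology. We know of no earlier computation of the Rips barcode of a spiral, and of no result recovering the analytic class of a vector field or an unfolding from barcodes.

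We first compute the barcode exactly (Theorem~\ref{thm:gap}). We then prove that, for planar analytic systems, its birth values determine the analytic orbital class of a weak focus of any order (Theorem~\ref{thm:point}). Box dimension gives one integer, whereas this class includes the functional moduli of Martinet and Ramis \cite{MR}. Finally, we prove that barcodes recorded while the equilibrium is still linearly stable determine the analytic orbital class of the entire bifurcation (Theorem~\ref{thm:family}). The data are unordered sets of numbers, measured through an unknown nonlinear map.

Two ideas are borrowed. Taking a root of the displacement function as a coordinate, so that gaps become an orbit, is Proposition~4 of \cite{KMRR}. Passing from return maps to vector fields is the method of Mattei and Moussu \cite{MM}, carried out for generic real unfoldings of order one by Arriagada-Silva \cite{AS}.

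\section{Mathematical Background}

\subsection{Weak foci and the half-return map}

We work with germs at the origin of phase and parameter space.

\medskip\noindent
\textbf{(H1) (Analytic Hopf family).} The planar vector field $f_\mu$ is real analytic in the point and in $\mu\in\R$, and $f_\mu(0)=0$. The eigenvalues of $Df_\mu(0)$ are $\alpha(\mu)\pm i\omega(\mu)$, with $\alpha(0)=0$ and $\omega(0)>0$. The origin is not a center of $f_0$.
\medskip

No transversality is assumed. Two fields are \emph{analytically orbitally equivalent} if a local analytic diffeomorphism carries the oriented orbits of one to those of the other. For families, the diffeomorphism must depend analytically on $\mu$, and the parameter is not changed.

Identify the plane with $\C$ so that the linear part is $\dot z=\lambda z$, where $\lambda=\alpha+i\omega$. Complexify by treating $w=\bar z$ as an independent variable. The time-$i$ map of the complexified field is hyperbolic. By the holomorphic stable manifold theorem with parameters, the field has an invariant curve $z=s(w,\mu)=O(w^2)$; see \cite[\S7]{IY} and \cite{AS}. In the coordinate $z-s(\bar z,\mu)$, again called $z$, the system becomes $\dot z=z(\lambda+R(z,\bar z,\mu))$ with $R(0,0,\mu)=0$. Its orbits $z=re^{i\theta}$ satisfy
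\begin{equation}\label{eq:polar}
\frac{dr}{d\theta}=r\,G(re^{i\theta},re^{-i\theta},\mu),\qquad G(0,0,\mu)=\nu(\mu):=\frac{\alpha(\mu)}{\omega(\mu)},
\end{equation}
where $G=\Re(\lambda+R)/\Im(\lambda+R)$ is analytic.

Let $\rho(\theta;x)$ be the solution of \eqref{eq:polar} with $\rho(0;x)=x$, where $x$ has either sign. We often suppress $\mu$. The \emph{half-return map}, the return map and the displacement are
\[
h(x)=-\rho(\pi;x),\qquad P=h\circ h,\qquad \Delta(x)=x-P(x).
\]
Equation \eqref{eq:polar} is invariant under $(r,\theta)\mapsto(-r,\theta+\pi)$. From this and from its linearization,
\begin{equation}\label{eq:half}
\rho(\theta+\pi;x)=-\rho(\theta;h(x)),\qquad h'(0)=-e^{\pi\nu}.
\end{equation}
At $\mu=0$ the displacement vanishes to a finite odd order:
\[
\Delta(x,0)=\ell x^{p}+O(x^{p+1}),\qquad p=2k+1,\quad \ell\neq0 .
\]
The integer $k\ge1$ is the \emph{order} of the weak focus, which attracts when $\ell>0$.

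A \emph{transient} is a nonconstant forward orbit that tends to the origin. We always take $|\mu|$ small, and we start the orbit late enough that it stays in a small fixed neighborhood of the origin.

\subsection{Reconstruction maps}

The system is observed through a map into Euclidean space.

\medskip\noindent
\textbf{(H2) (Elliptic reconstruction).} The map $\Phi_\mu:(\C,0)\to\R^m$ is real analytic in the point and in $\mu$. The singular values of $A=D\Phi_0(0)$ satisfy $a_+>a_->0$.
\medskip

In other words, $A$ sends the orbits of the linearized system to ellipses that are neither circles nor segments. The main example is the delay map of an analytic observable $\varphi$, with delay $\tau$ and dimension $m\geq 2$. Write $d\varphi(0)z=\Re(\xi z)$ and $\omega=\omega(0)$. Then $|Ae^{i\theta}|^2=|\xi|^2\sum_{j=0}^{m-1}\cos^2(\theta+\arg\xi-j\omega\tau)$, so
\begin{equation}\label{eq:axes}
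a_\pm^2=\frac{|\xi|^2}{2}\Bigl(m\pm\Bigl|\sum_{j=0}^{m-1}e^{2ij\omega\tau}\Bigr|\Bigr).
\end{equation}
Thus a delay map satisfies (H2) exactly when $d\varphi(0)\ne0$ and $\sin(m\omega\tau)\neq0$.

\subsection{Persistent homology}

For $X\subset\R^m$, the complex $\VR(X,\varepsilon)$ consists of the finite subsets of $X$ of diameter less than $\varepsilon$. Homology has coefficients in $\mathbb F_2$, and \emph{barcode} means the barcode of $H_1(\VR(X,\varepsilon))$, $\varepsilon>0$. As in \cite{BEA}, $\mathscr H(X)$ is the length of the longest bar and $\|\beta_1\|_{L^1}(X)$ is the sum of all lengths. Two barcodes have \emph{the same small births} if their multisets of birth values coincide in $(0,\delta)$ for some $\delta>0$.

\section{The Barcode of a Transient}

\subsection{Setup}

The first result needs neither analyticity nor a differential equation. Fix $L\ge1$. Let $\Phi$ be a $C^2$ map from the disc $|z|\le\eta$ to $\R^m$ with $\|D\Phi\|,\|D^2\Phi\|\le L$ and $|D\Phi(0)v|\ge|v|/L$ for all $v$. Let $z(\theta)=r(\theta)e^{i\theta}$, $\theta\ge\theta_0$, be a $C^2$ curve with
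\begin{equation}\label{eq:slow}
0<r(\theta+2\pi)<r(\theta)\le\eta,\qquad |r'|+|r''|\le\eta r,\qquad \lim_{\theta\to\infty}r(\theta)=0 .
\end{equation}
Put $\Gamma(\theta)=\Phi(z(\theta))$ and $d(s,t)=|\Gamma(s)-\Gamma(t)|$. We also write $\Gamma$ for the image of the curve.

\begin{definition}[Gap function]
For $s\ge\theta_0$, let $g(s)=\min_{|\sigma|\le1}d(s,s+2\pi+\sigma)$.
\end{definition}

\subsection{Exact computation of the persistence module}

\begin{theorem}[Rips persistence of a spiral]\label{thm:gap}
There is $\eta_0(L)>0$ such that, for $\eta\le\eta_0(L)$, there are isomorphisms
\[
H_1\bigl(\VR(\Gamma,\varepsilon)\bigr)\;\cong\;\widetilde H_0\bigl(\{s\ge\theta_0:\ g(s)<\varepsilon\}\bigr),\qquad\varepsilon>0,
\]
commuting with the maps induced by increasing $\varepsilon$.
\end{theorem}

\begin{proof}
The positive constants $c,C$ depend only on $L$. We choose a small angle $\gamma$ depending on $L$, and then take $\eta$ small in terms of $L$ and $\gamma$.

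\smallskip\noindent
\emph{Step 1: Estimates.} With $A=D\Phi(0)$ we have
\begin{equation}\label{eq:lin}
|\Phi(z)-\Phi(z')-A(z-z')|\le L\eta|z-z'|,
\end{equation}
so $\Phi$ is bi-Lipschitz with constant $2L$. The second derivative of $z\mapsto|\Phi(z)-\Phi(z')|^2$ in a unit direction is at least $c-C\eta>0$. Applying this convexity in each variable gives:
\begin{enumerate}
\item[(a)] The image under $\Phi$ of the convex hull of a set has the same diameter as the image of the set.
\end{enumerate}
Suppose $|t-s|\le3\gamma$ or $|t-s-2\pi|\le3\gamma$. Then
\[
\partial_t^2(d^2)=2|\Gamma'(t)|^2+2\bigl(\Gamma(t)-\Gamma(s)\bigr)\cdot\Gamma''(t)\ge\bigl(c-C(\gamma+\eta)\bigr)r(s)^2>0,
\]
and likewise for $\partial_s^2$. Hence:
\begin{enumerate}
\item[(b)] On these two strips, $d^2$ is strictly convex in each variable separately.
\end{enumerate}
By \eqref{eq:slow},
\begin{equation}\label{eq:small}
g(s)\le d(s,s+2\pi)\le C\eta\, r(s),\qquad r(t)\le e^{2\pi\eta}r(s)\quad(t\ge s).
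\end{equation}
Also $d(s,s+2\pi+\sigma)\ge c|\sigma|r(s)$ for $|\sigma|\le1$. The minimum defining $g(s)$ is therefore attained where $|\sigma|\le C\eta\le\gamma$. By (b) the minimizer $\sigma(s)$ is unique, and hence continuous in $s$.

Fix $\varepsilon$. Since $g\to0$, the set $\{g<\varepsilon\}$ has one unbounded component. Let $V_\varepsilon$ be the vector space spanned by its components, modulo the unbounded one. This space is naturally isomorphic to $\widetilde H_0(\{g<\varepsilon\})$. When $g(s)<\varepsilon$, let $\cl s\in V_\varepsilon$ denote the component of $s$.

Call $(s,t)$ a \emph{rung} if $|t-s-2\pi|\le3\gamma$ and $d(s,t)<\varepsilon$. In that case $g(s)<\varepsilon$. If $(s,t)$ and $(s',t)$ are rungs, then by (b) so is $(s'',t)$ for each $s''$ between $s$ and $s'$. Therefore:
\begin{enumerate}
\item[(c)] If $(s,t)$ and $(s',t)$ are rungs, then $\cl s=\cl{s'}$.
\end{enumerate}

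\smallskip\noindent
\emph{Step 2: A cocycle.} We label the vertices of $\VR(\Gamma,\varepsilon)$ by their parameters. An edge $\{s,t\}$ with $s<t$ is \emph{narrow of level $n\ge0$} if $|t-s-2\pi n|\le\gamma$. Otherwise it is \emph{wide}, and then
\begin{equation}\label{eq:wide}
|z(s)-z(t)|\ge\max\{r(s),r(t)\}\sin\gamma .
\end{equation}

Consider a narrow edge of level $n\ge1$. Along the straight segment from $z(s)$ to $z(t)$, the argument $\vartheta$ runs from $s$ to $t-2\pi n$. For $0<j<n$, the function $|z|-r(\vartheta+2\pi j)$ is positive at the first endpoint and negative at the second. We can thus choose $s=s_0<s_1<\dots<s_n=t$, independently of $\varepsilon$, with $z(s_j)$ on the segment and $|s_j-s-2\pi j|\le\gamma$. By (a) these vertices span a simplex, and each $(s_j,s_{j+1})$ is a rung. Define
\[
\kappa\{s,t\}=\sum_{j=0}^{n-1}\cl{s_j}\in V_\varepsilon ,
\]
and set $\kappa=0$ on wide edges and on edges of level $0$.

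We check that $\kappa$ vanishes on the boundary of each triangle $s<t<u$. Let $T$ be the convex hull of $z(s),z(t),z(u)$. If some edge is wide, \eqref{eq:wide} places $T$ in the disc of radius $C\varepsilon/\gamma$. For any $z(s_*)\in T$, \eqref{eq:small} then gives $g\le C\eta\varepsilon/\gamma<\varepsilon$ on $[s_*,\infty)$, so $\cl{s_*}=0$. Thus $\kappa$ vanishes on all three edges.

If all three edges are narrow, the level $n$ of $\{s,u\}$ is the sum of the other two levels. We may assume $n\ge1$. Let $s_0,\dots,s_n$ be the points chosen for $\{s,u\}$. By construction,
\[
\kappa\{s,t\}+\kappa\{t,u\}=\sum_{j=0}^{n-1}\cl{s_j'},\qquad z(s'_j)\in T,\quad|s_j'-s-2\pi j|\le2\gamma .
\]
By (a), $\Phi(T)$ has diameter less than $\varepsilon$. Hence $(s'_j,s_{j+1})$ is a rung, and (c) gives $\cl{s_j'}=\cl{s_j}$. The three values of $\kappa$ again sum to zero. Consequently $\kappa$ induces a map $H_1(\VR(\Gamma,\varepsilon))\to V_\varepsilon$, and these maps are compatible with increasing $\varepsilon$.

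\smallskip\noindent
\emph{Step 3: A right inverse.} For an edge $\{s,t\}$, let $[s,t]\in H_1$ be the class of the cycle formed by the edge and a fine polygonal path along the arc of $\Gamma$ between $s$ and $t$. Put $[s,s]=0$. Passing to common subdivisions gives the following facts. The class is independent of the fine path. It is zero if the arc has diameter less than $\varepsilon$. For every triangle, $[s,t]+[t,u]=[s,u]$. The class of any cycle is the sum of $[s,t]$ over its edges, since the added paths cancel. The second and third facts show that $[s,t]$ is locally constant on the open set $\{d<\varepsilon\}$.

It follows that $[s,s+2\pi+\sigma(s)]$ is constant on each component of $\{g<\varepsilon\}$ and vanishes for large $s$. We obtain a linear map
\[
\iota:V_\varepsilon\to H_1(\VR(\Gamma,\varepsilon)),\qquad \iota\cl s=[s,s+2\pi+\sigma(s)].
\]
The representing cycle has one edge of level $1$, and its other edges have level $0$. Hence $\kappa\circ\iota$ is the identity.

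\smallskip\noindent
\emph{Step 4: Surjectivity of $\iota$.} By (b) and local constancy, $[s,t]=0$ for an edge of level $0$, and $[s,t]=\iota\cl s$ for a rung. For a narrow edge of positive level, $[s,t]=\sum_j[s_j,s_{j+1}]$, which also lies in the image of $\iota$.

Let $\{s,t\}$ be wide, with $s<t$. On each ray from the origin, the points of $z([s,\infty))$ start at radius at least $e^{-2\pi\eta}r(s)$ and decrease to $0$ in steps of at most $C\eta r(s)$. Some $z(u)$ therefore lies within $C\eta r(s)$ of the midpoint of $z(s)$ and $z(t)$. By \eqref{eq:lin} and \eqref{eq:wide},
\[
\max\{d(s,u),d(u,t)\}\le\tfrac23\,d(s,t),
\]
and so $[s,t]=[s,u]+[u,t]$. Repeat this splitting on all resulting wide edges. After $N$ rounds, each remaining wide edge $s'<t'$ has $r(s')\le C(2/3)^N\varepsilon/\gamma$. For large $N$ the whole tail $\Gamma([s',\infty))$ has diameter less than $\varepsilon$, and $[s',t']=0$. Thus $[s,t]$ is a sum of classes of narrow edges. The map $\iota$ is onto, and $\kappa$ is its inverse.
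\end{proof}

\begin{corollary}[Formulas for the two functionals]\label{cor:formulas}
Suppose in addition that $g$ is $C^1$ with isolated critical points. Counted with multiplicity, the births are the values of $g$ at its local minima, and the deaths are its values at its interior local maxima. Moreover,
\[
\mathscr H(\Gamma)=\sup_{s\le t}\bigl(g(t)-g(s)\bigr),\qquad \|\beta_1\|_{L^1}(\Gamma)=\int_{\theta_0}^\infty\max\{g'(s),0\}\,ds .
\]
\end{corollary}

\begin{proof}
Each $V_\varepsilon$ is finite-dimensional. A bounded component appears at each local minimum, and two components merge at each interior local maximum. For $\varepsilon\le\varepsilon'$, the map $V_\varepsilon\to V_{\varepsilon'}$ is nonzero exactly when $g(s)<\varepsilon$ and $g(t)\ge\varepsilon'$ for some $s\le t$. For a regular value $\varepsilon$, $\dim V_\varepsilon$ is the number of upcrossings of $\varepsilon$ by $g$. Integrating in $\varepsilon$ gives the last formula.
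\end{proof}

\subsection{Births and deaths near a Hopf point}

Assume (H1) and (H2). A transient satisfies \eqref{eq:slow}. Indeed, the derivative bounds follow from \eqref{eq:polar}, and $r(\theta+2\pi)<r(\theta)$ because the two sides solve the same scalar equation and $r\to0$. After shifting $\theta$ by a multiple of $2\pi$, \eqref{eq:half} gives
\[
z(\theta+j\pi)=\rho(\theta;x_j)e^{i\theta},\qquad x_{j+1}=h(x_j),\qquad x_j\to0 .
\]

\begin{proposition}[One bar for each half-turn]\label{prop:births}
There are analytic germs $w_\pm(x,\mu)$, with $w_\pm(0,0)=a_\pm$, such that the following holds for every transient. Put $B=w_-\Delta$ and $D=w_+\Delta$. Apart from finitely many terms, the births of the reconstructed transient are the numbers $|B(x_j,\mu)|$, and its deaths are the numbers $|D(x_j,\mu)|$.
\end{proposition}

\begin{proof}
Let $\theta$ range over a fixed compact interval. Write
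\[
Y(x,\theta)=\Phi_\mu(\rho(\theta;x)e^{i\theta})-\Phi_\mu(0)=x\,Y_1(x,\theta),\qquad \Delta(x)=x\,\epsilon(x,\mu).
\]
Here $Y_1$ and $\epsilon$ are analytic, and at $x=\mu=0$ we have $Y_1=Ae^{i\theta}$ and $\epsilon=0$. With $x=x_j$,
\[
g(\theta+j\pi)=\min_{|\sigma|\le1}\bigl|Y(x,\theta)-Y((1-\epsilon)x,\theta+\sigma)\bigr| .
\]
The minimizer satisfies $c|\sigma x|\le g\le C|\epsilon x|$. Thus $\sigma=\epsilon v$, with $v$ in a fixed compact interval. Treating $\epsilon$ as an independent variable, we factor
\[
Y(x,\theta)-Y((1-\epsilon)x,\theta+\epsilon v)=x\epsilon\,Z(x,\theta,v,\epsilon,\mu),
\]
where $Z$ is analytic and equals $Ae^{i\theta}-vA(ie^{i\theta})$ at $x=\epsilon=\mu=0$. At these values $|Z|^2$ is a strictly convex quadratic in $v$ with positive minimum. By the implicit function theorem, its minimum over a sufficiently large compact interval is analytic in the other variables nearby. Hence
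\begin{equation}\label{eq:factor}
g(\theta+j\pi)=|\Delta(x_j,\mu)|\,W(x_j,\theta,\mu),\qquad W(0,\theta,0)=\frac{a_+a_-}{|A(ie^{i\theta})|},
\end{equation}
with $W$ positive and analytic. The second expression is the distance from $Ae^{i\theta}$ to the line spanned by $A(ie^{i\theta})$.

Since $a_+>a_-$, the $\pi$-periodic function $W(0,\cdot,0)$ has exactly two critical points per period. They are a nondegenerate minimum with value $a_-$ and a nondegenerate maximum with value $a_+$. Fix an interval of length $\pi$ whose endpoints are not critical and in which the minimum comes first. For small $(x,\mu)$, the function $W(x,\cdot,\mu)$ also has exactly two critical points in this interval, of the same types. Its critical values $w_\mp(x,\mu)$ are analytic. Corollary~\ref{cor:formulas} completes the proof.
\end{proof}

\begin{corollary}[Damping ratio and order]\label{cor:asym}
Assume \textnormal{(H1)} and \textnormal{(H2)}.
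\begin{enumerate}
\item[(i)] If $\alpha(\mu)<0$, the births $b_1\ge b_2\ge\cdots$ of a reconstructed transient satisfy $b_{j+1}/b_j\to e^{\pi\alpha(\mu)/\omega(\mu)}$.
\item[(ii)] If $\mu=0$ and $\ell>0$, the number $\mathcal N(\delta)$ of births exceeding $\delta$ satisfies
\begin{equation}\label{eq:count}
\mathcal N(\delta)\sim\frac1{k\ell}\Bigl(\frac{a_-\ell}{\delta}\Bigr)^{2k/(2k+1)}\qquad(\delta\to0).
\end{equation}
Let $\Gamma_n$ be the reconstructed transient without its first $n$ turns, and let $R_n=(2k\ell n)^{-1/(2k)}$. Then
\[
\mathscr H(\Gamma_n)\sim(a_+-a_-)\ell R_n^{2k+1},\qquad \|\beta_1\|_{L^1}(\Gamma_n)\sim2(a_+-a_-)R_n ,
\]
and consequently
\begin{equation}\label{eq:4k}
\lim_{n\to\infty}\frac{\|\beta_1\|_{L^1}(\Gamma_n)}{n\,\mathscr H(\Gamma_n)}=4k .
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $B(\cdot,\mu)$ has a simple zero at $0$, and $x_{j+1}/x_j\to-e^{\pi\nu}$.

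In (ii), $x_{j+2}^{-2k}-x_j^{-2k}\to2k\ell$, so $|x_j|\sim(k\ell j)^{-1/(2k)}$. Together with $|B(x_j)|\sim a_-\ell|x_j|^p$, this gives \eqref{eq:count}. By \eqref{eq:factor}, on the $j$th half-turn $g$ equals $(1+o(1))\,\ell(k\ell j)^{-p/(2k)}W(0,\theta,0)$. The curve $\Gamma_n$ starts at $j=2n+O(1)$, so the largest rise of $g$ on it is asymptotic to $(a_+-a_-)\ell R_n^p$. The total rise is asymptotic to
\[
(a_+-a_-)\sum_{j\ge2n}|\Delta(x_j)|=(a_+-a_-)\sum_{j\ge2n}\bigl(|x_j|-|x_{j+2}|\bigr)\sim2(a_+-a_-)R_n .\qedhere
\]
\end{proof}

\begin{proposition}[Arbitrary phase-space dimension]\label{prop:dim}
Let a $C^\infty$ vector field have an equilibrium with simple eigenvalues $\pm i\omega$ and all other eigenvalues in the open left half-plane. Suppose that it is an attracting weak focus of order $k$ on a center manifold. Let $\Phi$ be a $C^\infty$ map whose differential on the center eigenspace has $a_+>a_->0$. Then Corollary~\ref{cor:asym}\textnormal{(ii)} holds for a sufficiently late tail of every orbit that converges to the equilibrium outside its strong stable manifold.
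\end{proposition}

\begin{proof}
Take a center manifold of class $C^N$, with $N$ large in terms of $k$. Let $X(t)$ be the orbit. By the asymptotic phase theorem \cite[\S2.4]{Carr}, there is an orbit $X_0(t)$ on the center manifold with $X-X_0=O(e^{-ct})$. It is nonconstant, because $X$ is not in the strong stable manifold. Differentiating the differential equation shows that all time derivatives of $E=\Phi(X)-\Phi(X_0)$ decay exponentially.

Write $X_0$ as $r(\theta)e^{i\theta}$ in the center coordinate, and regard $E$ as a function of $\theta\sim\omega t$. We have $r\asymp\theta^{-1/(2k)}$, and the radial gaps have order $\theta^{-1-1/(2k)}$. So for large $\theta$ the band $\{\varrho e^{i\theta}:|\varrho-r(\theta)|<\theta^{-2}\}$ does not overlap itself. Let $\chi$ be a bump function supported in $(-1,1)$ with $\chi(0)=1$. On the band, put
\[
\widetilde E(\varrho e^{i\theta})=\chi\bigl(\theta^2(\varrho-r(\theta))\bigr)E(\theta).
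\]
Cut this off smoothly at the outer end of the band, and extend it by zero. Its derivatives of order at most $N-1$ are $O(\theta^Ce^{-c\theta})$. Hence $\widetilde E$ is $C^{N-1}$, with zero jet at the origin.

On the center manifold, $\Phi+\widetilde E$ maps a tail of $X_0$ onto a tail of $\Phi(X)$, and it has the same differential at $0$ as $\Phi$. Theorem~\ref{thm:gap} applies to this map. The proofs of \eqref{eq:factor} and Corollary~\ref{cor:asym}(ii) use only \eqref{eq:half}, the expansion $\rho=x+O(x^2)$, and finitely many derivatives. They therefore apply as well.
\end{proof}

\section{Rigidity of the Birth Values}

In this section $(f_{1,\mu},\Phi_{1,\mu})$ and $(f_{2,\mu},\Phi_{2,\mu})$ both satisfy (H1) and (H2). The two reconstruction maps are unrelated, and their target dimensions may differ.

\subsection{From return maps to vector fields}

The next statement is a version of the holonomy theorem of \cite{MM,AS}. We include a proof because we need it for every order and without transversality.

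\begin{proposition}[Lifting a conjugacy]\label{prop:lift}
Suppose that a real analytic family of local diffeomorphisms $\psi_\mu$, with $\psi_\mu(0)=0$, satisfies $\psi\circ h_1=h_2\circ\psi$. Then the two families of vector fields are analytically orbitally equivalent. The same holds for the two fields at $\mu=0$ if $\psi$ is given only at $\mu=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:half}, $\nu_1=\nu_2=:\nu$. We let $r,\theta,\mu$ be complex, with $|\Re\theta|<2\pi$ and $|\nu|\le\frac12$. Put $z=re^{i\theta}$, $w=re^{-i\theta}$, $r=e^{\nu\theta}y$, and $M(\theta)=|e^{\nu\theta}|e^{|\Im\theta|}$. Then $\max\{|z|,|w|\}=|y|M(\theta)$. While this quantity is small, either equation \eqref{eq:polar} gives
\[
\Bigl|\frac{d}{d\theta}\log y\Bigr|\le C|y|M(\theta).
\]
For $0\le s\le1$ we have $M(s\theta)=M(\theta)^s$, and $\log M(\theta)\ge\frac12|\Im\theta|-\pi$. Therefore
\[
M(s\theta)\le e^\pi M(\theta)e^{-(1-s)|\Im\theta|/2},\qquad |\theta|\int_0^1M(s\theta)\,ds\le CM(\theta).
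\]
Prescribe a value $y_*\ne0$ at either end of the segment $[0,\theta]$, with $|y_*|M(\theta)$ small. As long as $|y|\le2|y_*|$ along the segment, these bounds give $|\log(y/y_*)|\le C|y_*|M(\theta)<\log2$. So the solution exists on the whole segment and satisfies $|y|\le2|y_*|$.

Let $0<|r|e^{|\Im\theta|}<\delta$, with $\delta$ small. Solve the first equation from $(r,\theta)$ back to angle $0$, apply $\psi$, and solve the second equation from $0$ to $\theta$. Call the result $rK(r,\theta,\mu)$. The function $K$ is holomorphic. It is bounded, by the preceding estimate and $|\psi(x)|\le C|x|$.

For real arguments, \eqref{eq:half} and the conjugacy give $K(-r,\theta+\pi,\mu)=K(r,\theta,\mu)$. This identity extends to complex arguments by analytic continuation. Thus $K$ descends to a bounded holomorphic function of $(z,w,\mu)$ on a polydisc with $\{zw=0\}$ removed. By the Riemann extension theorem it extends to the polydisc. It is real when $w=\bar z$ and $\mu$ is real, and restriction to $\theta=0$ gives $K(0,0,0)=\psi_0'(0)\ne0$. Hence $z\mapsto zK(z,\bar z,\mu)$ is an analytic family of local diffeomorphisms. It sends $\rho_1(\theta;x)e^{i\theta}$ to $\rho_2(\theta;\psi(x))e^{i\theta}$.
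\end{proof}

\subsection{One transient at the Hopf point}

At $\mu=0$, the births from even and odd half-turns need not alternate when sorted by size. The proof must therefore match two interleaved, unlabeled sequences.

\begin{theorem}[Rigidity of a weak focus]\label{thm:point}
Suppose that $f_{1,0}$ and $f_{2,0}$ have attracting weak foci, and choose one transient of each. If the two reconstructions have the same small births, then $f_{1,0}$ and $f_{2,0}$ are analytically orbitally equivalent.
\end{theorem}

\begin{proof}
By \eqref{eq:count}, the orders $k$ agree. In each system, $u=B(x,0)^{1/p}$ is a real analytic coordinate, since $B(\cdot,0)$ has a zero of odd order $p$. In this coordinate the small births are $|u_j|^p$, where $u_{j+1}=h_i(u_j)$, and
\[
P_i(u)=u-c_iu^p+O(u^{p+1}),\qquad c_i>0 .
\]
Formula \eqref{eq:count} becomes $\mathcal N(\delta)\sim\delta^{-2k/p}/(kc_i)$. Hence $c_1=c_2=:c$.

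In system $i$, split the numbers $|u_j|$ into $O_i^+$ and $O_i^-$ according to the sign of $u_j$. These are orbits of $P_i$ and of $u\mapsto-P_i(-u)$, respectively. By hypothesis, $O_1^+\subset O_2^+\cup O_2^-$ near $0$. Among any three consecutive small terms of $O_1^+$, two belong to the same set $O_2^\pm$. After replacing $u$ by $-u$ in the second system if necessary, we find $n\in\{1,2\}$ and infinitely many $u\to0$ such that
\[
P_1^n(u)=P_2^{\,l}(u)\quad\text{for some } l=l(u)\ge1 .
\]
Each application of $P_1$ or $P_2$ increases $u^{-2k}$ by $2kc+o(1)$. Thus $l=n$ for small $u$. The identity theorem gives $P_1^n=P_2^n$, and so
\[
h_1^4=h_2^4=:Q,\qquad Q(u)=u-2cu^p+\cdots .
\]

Suppose that $h_1\ne h_2$. Then $S=h_1^{-1}\circ h_2$ has the form $u+vu^q+\cdots$, with $q\ge2$ and $v\ne0$, and it commutes with $Q$. Since
\[
S\circ Q-Q\circ S=2cv(p-q)u^{p+q-1}+O(u^{p+q}),
\]
we must have $q=p$. Then $h_2=h_1-vu^p+\cdots$. As $p$ is odd and $h_1'(0)=-1$, this gives $P_2=P_1+2vu^p+\cdots$, contrary to $c_1=c_2$. Hence $h_1=h_2$ in the coordinates $u$, and Proposition~\ref{prop:lift} applies.
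\end{proof}

\subsection{Transients before the bifurcation}

When $\mu$ varies, the multiple zero of $B$ splits, and $B^{1/p}$ is no longer a coordinate. We use instead the complex surface traced out by pairs of consecutive births.

We recall three standard facts \cite[Chs.~3, 8, 9]{GR}. A holomorphic germ $F:(\C^2,0)\to(\C^3,0)$ with $F^{-1}(0)=\{0\}$ has a proper representative with finite fibers, and its image is an irreducible hypersurface germ. The number of preimages is constant off a nowhere dense analytic subset of the image, and if this number is one, $F$ is a normalization of its image. Two normalizations of the same germ differ by a unique biholomorphism of their sources.

\begin{theorem}[Rigidity of the bifurcation]\label{thm:family}
Let $\mu_n\to0$ be parameter values with $\alpha_1(\mu_n)<0$ and $\alpha_2(\mu_n)<0$. For each $n$, choose one transient of $f_{1,\mu_n}$ and one of $f_{2,\mu_n}$. If the two reconstructions have the same small births for every $n$, then the families $f_{1,\mu}$ and $f_{2,\mu}$ are analytically orbitally equivalent on a full neighborhood of $\mu=0$.
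\end{theorem}

\begin{proof}
For $i=1,2$, consider the holomorphic germ
\[
F_i(x,\mu)=\bigl(B_i(x,\mu),\;B_i(h_i(x,\mu),\mu),\;\mu\bigr).
\]
Since $B_i(\cdot,0)\not\equiv0$, we have $F_i^{-1}(0)=\{0\}$.

\smallskip\noindent
\emph{Step 1: Each $F_i$ is a normalization.} We drop the index. On $\mu=0$, use the coordinate $u=B(x,0)^{1/p}$, so that $F(u,0)=(u^p,h(u)^p,0)$. Two nonzero points with the same image differ by a factor $\zeta$ with $\zeta^p=1$.

Suppose that $h(\zeta u)^p=h(u)^p$ on a set accumulating at $0$. The equality then holds identically, and comparison of linear terms gives $h(\zeta u)=\zeta h(u)$. Hence $P(\zeta u)=\zeta P(u)$. The coefficient of $u^p$ in $P$ is nonzero, so $\zeta=\zeta^p=1$.

It follows that for small $u\ne0$ the point $(u,0)$ is the only preimage of its image. The map $F$ is an immersion there, as its first and third components show. By properness, every point near $(u,0)$ is also the only preimage of its image. The generic number of preimages is therefore one.

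\smallskip\noindent
\emph{Step 2: The images coincide.} Fix a large $n$, and let $x_j$ and $x_j'$ be the half-return orbits of the two transients. By the proof of Corollary~\ref{cor:asym}(i), the sequences $B_1(x_j,\mu_n)$ and $B_2(x'_j,\mu_n)$ eventually alternate in sign and decrease strictly in modulus. After shifting an index, the hypothesis and Proposition~\ref{prop:births} give
\[
B_1(x_j,\mu_n)=\pm B_2(x'_j,\mu_n)\qquad\text{for all large } j,
\]
with a sign that depends only on $n$. Passing to a subsequence, and replacing $B_2$ by $-B_2$ if necessary, we make this sign positive. Then $F_1(x_j,\mu_n)=F_2(x_j',\mu_n)$ for large $j$.

Let $\mathcal Q=0$ be a local equation of the image of $F_2$. The function $\mathcal Q\circ F_1$ is holomorphic on a fixed bidisc and vanishes at the points $(x_j,\mu_n)$, where $x_j\to0$. The identity theorem in $x$ shows that it vanishes on each slice $\mu=\mu_n$ with $n$ large. The identity theorem in $\mu$ then shows that it vanishes identically. The two irreducible hypersurface germs are thus equal.

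\smallskip\noindent
\emph{Step 3: The conjugacy.} There is now a unique biholomorphic germ $\Psi$ with $F_2\circ\Psi=F_1$. By uniqueness it commutes with complex conjugation. The third components show that $\Psi(x,\mu)=(\psi_\mu(x),\mu)$, and the first two give
\[
B_2\circ\psi=B_1,\qquad B_2\circ h_2\circ\psi=B_1\circ h_1 .
\]
Hence $S=h_2\circ\psi\circ h_1^{-1}\circ\psi^{-1}$ satisfies $B_2\circ S=B_2$.

For real $\mu$ the map $S_\mu$ is increasing, and $S_0(0)=0$. Let $p$ be the order of vanishing of $B_2(\cdot,0)$. If $S_\mu(x)\neq x$ for some small real $(x,\mu)$, then $x,S_\mu(x),\dots,S_\mu^p(x)$ are $p+1$ distinct points near $0$ at which $B_2(\cdot,\mu)$ takes the same value. This contradicts Rolle's theorem, because $\partial_x^pB_2\ne0$ near the origin. So $S$ is the identity, and $\psi\circ h_1=h_2\circ\psi$. Finally, $\psi_\mu(0)$ is a fixed point of the decreasing map $h_2$, so it equals $0$. Proposition~\ref{prop:lift} applies.
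\end{proof}

An analytic orbital equivalence conjugates return maps, so it preserves limit cycles and their multipliers. This gives the following consequence.

\begin{corollary}[The unobserved side]
The small births of one transient at each of a sequence of linearly stable parameter values tending to $0$ determine the order and the stability of the weak focus. In particular, they decide whether a nondegenerate bifurcation is supercritical or subcritical. They also determine the number and the Floquet multipliers of the small limit cycles for all small $\mu$ of either sign.
\end{corollary}

\begin{remark}[The conclusion is optimal]
Suppose that $\Theta_\mu$ is an analytic orbital equivalence from $f_{1,\mu}$ to $f_{2,\mu}$. Its differential at the Hopf point maps orbits of one linear part to orbits of the other. Hence $\Phi_{2,\mu}=\Phi_{1,\mu}\circ\Theta_\mu^{-1}$ satisfies (H2), and it produces exactly the same reconstructed curves. With an unknown reconstruction map satisfying (H2), the barcodes therefore cannot distinguish orbitally equivalent systems.
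\end{remark}

\begin{remark}[Eccentricity cannot be dropped]
Let $\Phi$ be the identity and consider $\dot r=-r^{2k+1}$, $\dot\theta=1$. Formula \eqref{eq:factor} does not require $a_+\ne a_-$. Together with rotational symmetry, it gives $g(\theta)=\Delta(r(\theta))\,W(r(\theta),0,0)$. This is strictly decreasing in $\theta$ when $r$ is small. By Theorem~\ref{thm:gap}, the barcode is empty for every $k$.
\end{remark}

\section{Examples}

We apply the formulas to the two planar systems of \cite{BEA}, with the first coordinate as observable and $m=2$.

\subsection*{Case A: The normal form}
For $\dot r=\mu r-r^3$, $\dot\theta=\omega$, we have $k=1$ and $\ell=2\pi/\omega$, and \eqref{eq:axes} gives $a_\pm^2=1\pm|\cos\omega\tau|$. The choice $\omega\tau=1.56$ of \cite{BEA} satisfies (H2), with $a_+-a_-\approx0.0108$. For sufficiently small $\mu<0$, an exact transient has infinitely many bars, and the ratio of consecutive births tends to $e^{\pi\mu/\omega}$. Bars at arbitrarily small scales thus occur on the equilibrium side even without roundoff or sampling error. At $\mu=0$, the part of the trajectory after time $T$ has
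\[
\mathscr H\sim\frac{2\pi}{\omega}(a_+-a_-)(2T)^{-3/2},\qquad\|\beta_1\|_{L^1}\sim2(a_+-a_-)(2T)^{-1/2}.
\]

\subsection*{Case B: The reduced Belousov--Zhabotinsky model}
At the Hopf point this model has $\omega=\sqrt7$. The delay $\tau=0.57$ of \cite{BEA} gives $2\omega\tau\approx3.016$, so (H2) holds. For its control parameter $b$ slightly above $3.5$, the ratio of consecutive births tends to $\exp\bigl(\pi\alpha/\sqrt{2b-\alpha^2}\bigr)$, where $\alpha=0.7-0.2b$. By Theorem~\ref{thm:family}, barcodes from this non-oscillating side determine the multipliers of the small cycles on the side $b<3.5$.

\section{Conclusions and Future Directions}

\subsection*{Summary of findings}
The $H_1$ barcode of a transient near a Hopf point is the barcode of one scalar function, the gap between its turns. Its leading asymptotics give the damping ratio or, at the critical parameter, the order of the weak focus. For planar analytic systems, its exact birth values determine the analytic orbital class of the focus and, along a sequence of parameters, of the bifurcation.

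\subsection*{Scope and limitations}
The results concern a whole forward trajectory. A finite time window also surrounds a central hole, which we have not treated. A finite sample within Hausdorff distance $q$ of the whole trajectory has a diagram within bottleneck distance $2q$ of the one computed here \cite{CdSO}, so any fixed number of bars can be approximated. Theorems~\ref{thm:point} and~\ref{thm:family}, however, use infinitely many exact births, and we claim no stability of the analytic moduli under noise. The neighborhood in which Proposition~\ref{prop:births} holds depends on the reconstruction and may be small when $a_+/a_-$ is close to $1$, as it is in both examples.

\subsection*{Future directions}
In higher dimensions, center manifolds need not be analytic. Proposition~\ref{prop:dim} recovers the order there, but we do not know which analytic invariants the barcode retains. For delay maps with $a_+=a_-$, Theorem~\ref{thm:gap} still applies, but the extrema of the gap are governed by nonlinear terms, and rigidity remains open.

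\end{document}
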